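# Private Read Update Write (PRUW) with Cooperating Storage Constrained Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private read update write (PRUW), users read and update submodels held by $N$ databases, and no single database may learn the indices or the values. The existing schemes exchange slightly more than four symbols per submodel symbol at best. We prove lower bounds for all zero-error, perfectly private schemes with a fixed message schedule. These include nonlinear and interactive schemes, and schemes in which the databases communicate.

As the number of submodels grows, the reading, writing and inter-database costs must satisfy $\frac1{C_R+C_I}+\frac1{C_W+C_I}\le 1+o(1)$. Thus four cannot be improved asymptotically without inter-database communication.

We then give a scheme that uses such communication. Suppose each user makes $B$ consecutive accesses, and the total storage is $\alpha>2$ times the model size. With many databases and long submodels, the scheme approaches $C_R=C_W=1$ and $C_I=1+\frac1B+\frac2{\alpha-2}$. Conversely, with many submodels, approaching $C_R=C_W=1$ requires $C_I\ge1+\max\{\frac1B,\frac1{8\alpha}\}-o(1)$. When $B$ and $\alpha$ are also large, the least user cost tends to $\max\{4-2C_I,2\}$ and the least total traffic tends to three.

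## I. Introduction

In federated submodel learning, a large model is split into submodels, and each user trains the part that matches its data. Both the choice of submodel and the resulting update reveal information about that data. PRUW hides them by spreading the model over several non-colluding databases. Without privacy, an access costs two symbols per submodel symbol: one is read and one is written.

Jia and Jafar [2] gave private schemes whose cost tends to four as the number of databases grows. Vithana and Ulukus [1], [3] considered databases that each hold a fraction $\mu$ of the model, and combined coded and divided storage. For many databases with total storage $\alpha=N\mu$, their cost tends to $4\alpha/(\alpha-1)$.

The lower bounds in [1] apply only to the family of schemes proposed there. Optimality is left open in [2]. Jia and Jia [4] settle a version without index privacy and list the private version as open. Two questions remain: is the doubling from two to four necessary, and must the users be the ones who pay for it?

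The closest work outside this line is on oblivious storage [5]. The systems in [6], [7] move most of the traffic to links between servers, with an overhead that grows with the number of blocks. The lower bounds in [8], [9] use the information transfer method of [10]. They count memory probes, so they do not bound communication when the databases compute.

In this paper, we let the databases *cooperate*: they may exchange messages, provided that each database still learns nothing. We first prove a converse for general schemes, which shows that four is asymptotically optimal without cooperation. It builds on information transfer [10]. The additional step is a decoder that extends its knowledge of the past each time it recovers a written value.

We then show that cooperation lowers the total traffic toward three when users make many consecutive accesses. A single symbol sent between databases both replicates one write and masks the next read. The scheme also uses two-database retrieval [11], packed secret sharing [12], a log with staggered refreshing [13], and divided and coded storage [1].

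Finally, we determine how much inter-database traffic makes privacy free for the users. The asymptotic answer is exact for large storage, and its dependence on storage is tight up to constants.

## II. Problem Formulation

A model with submodels $W_1,\dots,W_M\in\mathbb F_q^L$ is kept in $N$ databases. Time is divided into sessions $t=1,2,\dots$. In each session, a new user makes $B\le M$ accesses in turn. In an access, the user is given an index $\theta$, outputs $W_\theta$, and only then is given an update $\Delta$. The submodel becomes $W_\theta+\Delta$. Users pass information to later users only through the databases.

All parties have random tapes and are joined by private point-to-point links. The *schedule* is fixed in advance and may depend on $t$. It specifies the sender, receiver and length of each message, and the order of all messages, inputs and outputs. Each message may be any function of what its sender knows.

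In session $t$, let $E_n^t$ denote the messages between database $n$ and the user. Let $K_n^t$ denote those between database $n$ and the other databases. Put $X_n^t=(E_n^t,K_n^t)$, and let $X_n^0$ consist of the initial content and the tape of database $n$. Omitting $n$ collects all databases, and a range in the superscript collects sessions.

*Privacy and security:* For every $n$ and $t$, the distribution of $X_n^{\le t}$ is the same for all initial models, indices and updates. As in the formal constraints of [1], this protects against databases, not against later users.

*Correctness:* Every output equals the current value of the requested submodel with probability one.

*Storage constraint:* Between sessions, database $n$ retains only its tape and a content $S_n$ with $H(S_n)\le\mu ML$ in $q$-ary units. The storage overhead is $\alpha=N\mu\ge1$.

A scheme has costs $(C_R,C_W,C_I)$ if, in every session, at most $C_RBL$ symbols go to the user, at most $C_WBL$ come from the user, and at most $C_IBL$ pass between databases. Queries are included in $C_W$. The setting of [1] has $B=1$ and $C_I=0$.

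## III. Main Results

Throughout, $m=\lfloor M/B\rfloor$.

**Theorem 1.** *Let $g=\lfloor\sqrt N\rfloor$, assume $g(g-1)\mu>2$, and put*
$$\beta=\frac1B+\frac2{g(g-1)\mu-2}.$$
*For all $M$, $B$ and $q$, the following costs are approached as $L\to\infty$:*
$$C_R=\frac g{g-1},\qquad C_W=\frac g{g-1}\Big(1+\frac\beta{g-1}\Big),\qquad C_I=\frac g{g-1}(1+\beta).\tag1$$

**Theorem 2.** *For all $N$, $L$ and $\mu$, every scheme in the model of Section II satisfies $C_R,C_W\ge1$ and*
$$\frac1{C_R+C_I}+\frac1{C_W+C_I}\le1+\frac1m.\tag2$$
*In particular, $C_R+C_W+2C_I\ge 4m/(m+1)$.*

**Theorem 3.** *Let $k$ be an integer with $2\le k<m$. Every scheme in the model of Section II with $C_R,C_W\le1+k^{-2}$ satisfies*
$$C_I\ge1+\max\Big\{\frac1B,\frac1{8\alpha}\Big\}-\frac{17}k.\tag3$$

Call a cost triple *achievable* for $(B,\alpha)$ if it is a limit of costs of schemes with session length $B$, overhead at most $\alpha$, and $M\to\infty$. Here $N$ and $L$ may grow.

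**Corollary 1.**

1. *For $C_I=0$, $\alpha>1$ and every $B$, the least achievable $C_R+C_W$ lies between $4$ and $4\alpha/(\alpha-1)$.*
2. *For each $C_I\ge0$, the least achievable $C_R+C_W$ tends to $\max\{4-2C_I,2\}$ as $B,\alpha\to\infty$. The least achievable $C_R+C_W+C_I$ tends to $3$.*
3. *For $\alpha>2$, the least $C_I$ for which $(1,1,C_I)$ is achievable satisfies*
$$1+\max\Big\{\frac1B,\frac1{8\alpha}\Big\}\le C_I\le1+\frac1B+\frac2{\alpha-2}.$$
*Hence it tends to $1+1/B$ as $\alpha\to\infty$, and it is $1+\Theta(1/B+1/\alpha)$ for $\alpha\ge3$.*

**Proof:** The lower bounds follow from Theorems 2 and 3.

By [1, Thm. 1], the cost $C_R+C_W=4N/(N-K_c-1)$ is attained with $C_I=0$ and $\mu=1/K_c$, whenever $1\le K_c\le N-3$ and $N-K_c$ is odd. In that scheme, the query length does not depend on $L$. The initial content and incoming symbols of each database are independent and uniform, so our privacy constraint holds. Taking $N/K_c\uparrow\alpha$ gives part 1.

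Theorem 1 with $\mu=\alpha/N$ and $N\to\infty$ gives part 3. Applying the two schemes independently to complementary fractions of every submodel gives part 2. ∎

**Remark 1.** For $B=1$ and large storage, user costs of one each require $C_I=2$, so the total traffic is again four. Longer sessions reduce this requirement toward $C_I=1$. Without cooperation, sessions of any fixed length leave the asymptotic cost at four.

**Remark 2.** We do not determine the exact costs for fixed $N$, the constant multiplying $1/\alpha$, or the dependence on storage when $C_I=0$. For fixed $B$ and large storage, we determine both ends of the tradeoff between $C_R+C_W$ and $C_I$, but not its interior.

## IV. Proposed Scheme

This section proves Theorem 1. Arrange $g^2$ of the databases in $g$ groups, each with members numbered $1,\dots,g$.

### A. Storage Mechanism

Split a vector $v$ into equal pieces $v_1,\dots,v_{g-1}$. A *sharing* of $v$ is a tuple
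$$(v_1+z,\ \dots,\ v_{g-1}+z,\ z),$$
whose $p$th component is held by member $p$ of a group. It is *fresh* if $z$ is newly drawn and uniform. A sharing determines $v$, and linear combinations of sharings can be computed locally. A *mask* is a fresh sharing of zero. A group *transfers* a sharing by having each member send its component to the same-numbered member of another group.

Let
$$\ell=\big\lceil (g(g-1)\mu-2)M/B\big\rceil,$$
and take $L$ divisible by $\ell g(g-1)^2$. Divide every submodel into $\ell$ equal sections, and every section into $g(g-1)$ equal stripes. Assign the stripes of a section to the ordered pairs of distinct groups. We call these the *front* and *back* groups of the stripe.

For each stripe, we maintain the following state.

- The front group holds sharings of a list $\mathbf Y=(Y_1,\dots,Y_\lambda)^T$.
- The back group holds sharings of the entries of $\Gamma\mathbf Y$, where $\Gamma$ is unit lower triangular.
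- The current value of this stripe of $W_\theta$ is $Y_{\pi(\theta)}$.

Initially, $\mathbf Y$ lists the stripes of the $M$ submodels, $\Gamma$ and $\pi$ are identities, and all sharings are fresh.

The matrices $\Gamma$ and maps $\pi$ form a control record, padded to a fixed length that does not depend on $L$. One database stores a one-time pad, and another stores the padded record. Each user downloads both at the start of its session. At the end, it uploads the new record under a new pad.

### B. Reading and Writing

The basic operation is an *exchange*, which writes a value $v$ and reads $Y_i$ in one stripe. Let $\mathbf e_i$ be the $i$th unit vector.

1. The user sends a fresh sharing of $v$ and a uniform vector $\mathbf r\in\mathbb F_q^\lambda$ to the front group.
2. The front group transfers its sharing of $D=v+\mathbf r^T\mathbf Y$ to the back group.
3. The user sends $\mathbf u^T=(\mathbf e_i-\mathbf r)^T\Gamma^{-1}$ to the back group, which returns a sharing of
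$$D+\mathbf u^T\Gamma\mathbf Y=v+Y_i.\tag4$$
4. The front group appends $v$ and the back group appends $D$. The user extends $\Gamma$ by a zero column and the row $(\mathbf r^T,1)$, and updates $\pi$.

The user knows $v$, so (4) gives it $Y_i$. The single transfer of $D$ has both stored the new value and supplied the term that hides the read.

A session consists of $B+1$ exchanges in every stripe.

- The first reads the submodel of access 1. It uses a mask as the sharing of $v=0$ and omits step 4.
- For $1\le b<B$, the next exchange writes the new value from access $b$ and reads the submodel of access $b+1$. If these indices coincide, the user discards the result and outputs $v$.
- The last writes the new value from access $B$ and omits step 3.

### C. Refreshing

At the end of session $t$, the section numbered $t \bmod \ell$ is refreshed. For each of its stripes and each submodel, run steps 1–3 with a mask and $v=0$. The back group keeps the resulting sharing of the current value instead of returning it. It then receives another mask from the user, adds it, and transfers the result to the front group.

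Once all $M$ submodels are processed, both groups replace their lists by these $M$ sharings. The user resets $\Gamma$ and $\pi$.

Uploading a separate mask for every stripe would be too expensive. Therefore, in each step that uses masks, a group receives *one* mask per section. It uses this mask in all $g-1$ stripes where it plays the role in question. The corresponding transfers go to $g-1$ different groups.

**Lemma 1.** *The scheme satisfies the privacy and security constraint.*

**Proof:** Fix a database. Its initial content and its shares of the control record are fresh and uniform. Consider one exchange, run in parallel over the stripes, and condition on the inputs and the entire earlier history.

As a front member, the database receives vectors $\mathbf r$ and components of fresh sharings, with a common mask received only once. These are independent and uniform.

As a back member, it receives $\mathbf u$ and a component of $D$ in each stripe. The vector $\mathbf u$ is a bijective function of that stripe's $\mathbf r$. Given all vectors $\mathbf r$, the component of $D$ is shifted by the fresh noise $z$ sent to that stripe's front group. Within a section, these front groups differ from each other and from the database's own group. The noise terms are therefore independent, even when masks are reused.

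The same reasoning covers the return transfers in a refresh. Thus the messages received in each step are jointly uniform given the inputs and the past. The messages that the database sends are functions of its initial content and what it has received. ∎

Between sessions, the list lengths in the $\ell$ sections are at most $M,M+B,\dots,M+(\ell-1)B$, in some order. A database belongs to $2(g-1)$ stripes per section, and each component has $L/(\ell g(g-1)^2)$ symbols. Its lists therefore occupy at most
$$\frac{(2M+B(\ell-1))L}{g(g-1)}<\mu ML$$
symbols. For large $L$, the control record fits in the remaining space.

Sending one sharing in every stripe takes $gL/(g-1)$ symbols. In this unit, a session uses

- $B$ downloads,
- $B+1+2M/\ell$ transfers, and
- $B+(1+2M/\ell)/(g-1)$ uploads, including the masks.

The other messages have lengths independent of $L$. Since $1+2M/\ell\le\beta B$, this proves Theorem 1. ∎

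## V. Lower Bounds on the Costs

Fix a scheme and an initial model. In this section, entropies, lengths and logarithms are measured in units of $BL$ symbols. Put
$$w=C_W+C_I,\qquad c=C_R+C_I,\qquad \Sigma=\alpha M/B.$$
In each session the databases together receive at most $w$ and send at most $c$. Their total storage is at most $\Sigma$.

Form $m$ disjoint batches of $B$ submodels, numbered $0,\dots,m-1$. A *pattern* assigns one batch to each session. In the *$d$-cyclic* pattern, session $t$ accesses batch $t\bmod d$.

Let the updates be independent and uniform. Let $\kappa$ consist of all initial contents and tapes, including the users' tapes. Let $V^t$ be the new value of the batch after session $t$. The $V^t$ are independent and uniform, have entropy one, and are independent of $\kappa$. For a fixed pattern:

- **(P1)** $X^{\le t}$ is a function of $(\kappa,V^{\le t})$.
- **(P2)** Each message and output of user $t$ is a function of $\kappa$, $V^t$ and the messages it has received so far.
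- **(P3)** $V^t$ is a function of $(\kappa,V^{<t},E^t)$. Indeed, these determine the contents after session $t$, from which another session could read $V^t$.

Properties (P2) and (P3) give $C_R,C_W\ge1$. For an interval of sessions $\mathcal T=(x,z]$, we also have
$$H(X^{\mathcal T}\mid\kappa,V^{\le x})=|\mathcal T|,\qquad \sum_nH(X_n^{\mathcal T}\mid X_n^{\le x})\le w|\mathcal T|.\tag5$$

Call a quantity *invariant* if it is a sum of terms that each depend only on the distribution of one database's view. By privacy, an invariant quantity has the same value under every pattern. This is the only way we use privacy.

### A. Proof of Theorem 2

Let $0\le x<y<t$. For each message sent by database $n$ in session $t$, take its entropy conditioned on $X_n^{\le x}$, on $X_n^{(y,t)}$, and on the earlier messages in $X_n^t$. Let $a(x,y,t)$ be the sum of these entropies over all such messages and all $n$. This quantity is invariant.

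**Lemma 2.** *For $z>y$,*
$$\sum_{t=y+1}^z a(x,y,t)\le\min\{(y-x)w,\ (z-y)c,\ \Sigma\}.\tag6$$
*Moreover, under any pattern, if $Z$ determines $\kappa$, $V^t$, $X^{\le x}$ and $X^{(y,t)}$, then*
$$H(X^t\mid Z)\le a(x,y,t).\tag7$$

**Proof:** The bound $(z-y)c$ counts message lengths.

For the other two bounds, let $R_n$ be either the messages received by database $n$ during $(x,y]$, or its content after session $y$. Each message in the definition of $a$ is determined by its conditioning together with $R_n$. Its conditional entropy is therefore a conditional mutual information with $R_n$. By the chain rule, the terms for database $n$ sum to at most $H(R_n)$. This proves (6).

For (7), apply the chain rule to the messages of session $t$. The user's messages contribute zero by (P2). Each remaining term is at most the corresponding term of $a(x,y,t)$. ∎

Take $y=m$ and the $d$-cyclic pattern, where $1\le d\le m$. Put $Z=(\kappa,V^{\le y-d},V^{(y,y+d]})$.

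Session $t>y$ reads $V^{t-d}$. Hence $Z$ and $X^{(y,y+d]}$ determine the $d$ values $V^{(y-d,y]}$, which are independent of $Z$. Moreover, for $y<t\le y+d$, the pair $(Z,X^{(y,t)})$ already determines $V^{\le t-d-1}$. By (P1), it therefore determines $X^{\le t-d-1}$. The chain rule and (7) give
$$d\le H(X^{(y,y+d]}\mid Z)\le\sum_{t=y+1}^{y+d}a(t-d-1,y,t).\tag8$$

Since $a$ is invariant, we may add (8) over $d=1,\dots,m$, although each $d$ uses a different pattern. Group the terms by their first argument, written $y-i$, and apply (6):
$$\frac{m(m+1)}2\le\sum_{i=1}^m\ \sum_{t=y+1}^{y+m+1-i}a(y-i,y,t)\le\sum_{i=1}^m\min\{iw,(m+1-i)c\}.$$
The last summand is concave in $i$ and vanishes at $0$ and $m+1$. The sum is thus at most its integral over $[0,m+1]$, which is $\frac{(m+1)^2}2\frac{wc}{w+c}$. This proves (2). The last claim follows from $(w+c)(1/w+1/c)\ge4$. ∎

**Remark 3.** Queries are not charged in [1]. Theorem 2 remains true if queries that depend only on indices and user randomness are free. Include the queries of the first $2m$ sessions in $X_n^0$ and repeat the proof.

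### B. Schemes with Nearly Minimal User Costs

From now on, assume the hypotheses of Theorem 3 and put $\delta=k^{-2}$.

Each inter-database message belongs to exactly two of the $K_n$. Shearer's inequality [14] therefore gives, for any $Z$,
$$2H(K^{\mathcal T}\mid Z)\le\sum_nH(K_n^{\mathcal T}\mid Z).\tag9$$

**Lemma 3.** *Suppose session $t$ reads $V^s$, where $s\ge1$. Then:*

1. $H(E^t\mid\kappa,V^s,V^t)\le\delta$.
2. *If $Z$ is a function of $(\kappa,V^{<t})$ that determines $\kappa$, then $H(E^t\mid Z)\ge1+H(V^s\mid Z)$.*
3. $H(V^s\mid\kappa,E^t)\le\delta$.

**Proof:** Given $(\kappa,V^t)$, the downloads determine $E^t$, and $E^t$ determines $V^s$. The downloads have length at most $1+\delta$, which gives part 1.

Part 2 follows the standard comparison of external and internal information [15]. Expand $H(E^t\mid Z)$ message by message.

- In each download term, also condition on $V^t$. By (P2), these terms then sum to $H(E^t\mid Z,V^t)\ge H(V^s\mid Z)$.
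- In each upload term, also condition on $V^{<t}$. Given $(\kappa,V^{<t})$, each download is determined by the earlier uploads. These terms therefore sum to $H(E^t\mid\kappa,V^{<t})$, which is one by (P3).

Parts 1 and 2 with $Z=\kappa$ give $I(E^t;V^s,V^t\mid\kappa)\ge2-\delta$, which implies part 3. ∎

For $\mathcal T=(x,z]$, define the invariant quantities
$$\Phi(\mathcal T)=\sum_nH(E_n^{\mathcal T}\mid X_n^{\le x}),\qquad \Psi(\mathcal T)=\sum_nH(X_n^{\mathcal T}\mid X_n^{\le x},K_n^{\mathcal T}).$$
The next lemma says that a database's traffic with the users looks almost uniform to it, yet is almost determined by its traffic with the other databases.

**Lemma 4.** *Let $x\ge m$. If $|\mathcal T|\le k$, then*
$$\Phi(\mathcal T)\ge2|\mathcal T|-3,\qquad\Psi(\mathcal T)\le4.\tag{10}$$
*If $|\mathcal T|\ge k$, then with $\eta=8/k$,*
$$\Phi(\mathcal T)\ge(2-\eta)|\mathcal T|,\qquad\Psi(\mathcal T)\le\eta|\mathcal T|.\tag{11}$$

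**Proof:** First let $l=|\mathcal T|\le k$.

*The bound on $\Phi$.* Fix $t\in(x+1,z]$ and use the $(t-x-1)$-cyclic pattern. Session $t$ reads $V^{x+1}$, while the sessions in $(x+1,t)$ read values from $V^{\le x}$. By Lemma 3(1),
$$H\big(E^{(x+1,t)}\mid\kappa,V^{\le x},V^{(x+1,t)}\big)\le k\delta.$$
Thus $Z=(\kappa,V^{\le x},E^{(x+1,t)})$ satisfies $H(V^{x+1}\mid Z)\ge1-1/k$. By Lemma 3(2),
$$\sum_nH\big(E_n^t\mid X_n^{\le x},E_n^{(x+1,t)}\big)\ge H(E^t\mid Z)\ge2-1/k.$$
The left side is invariant. Summing over $t$ gives $\Phi(\mathcal T)\ge(l-1)(2-1/k)\ge2l-3$.

*The bound on $\Psi$.* Use any pattern and put $Z=(\kappa,V^{\le x})$. Given $X_n^{\le x}$ and $K_n^{\mathcal T}$, consider feeding database $n$ the incoming part of $K_n^{\mathcal T}$ and an arbitrary upload string for the interval $\mathcal T$. Let $\Omega_n$ be the set of upload strings for which it sends the outgoing part of $K_n^{\mathcal T}$. Then $\Psi(\mathcal T)\le\sum_n\mathbb E\log|\Omega_n|$.

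By induction along the schedule, any uploads in $\prod_n\Omega_n$ cause the databases to exchange exactly $K^{\mathcal T}$. For fixed $Z$, these product sets are therefore disjoint for different values of $K^{\mathcal T}$. The uploads have total length at most $(1+\delta)l$, so Jensen's inequality gives
$$H(K^{\mathcal T}\mid Z)+\sum_n\mathbb E\log|\Omega_n|\le(1+\delta)l.$$
Together with (5), this yields
$$\Psi(\mathcal T)\le H(X^{\mathcal T}\mid Z,K^{\mathcal T})+l\delta.\tag{12}$$

Now fix $s\in(x,z)$ and use the $(z-s)$-cyclic pattern. Expand both sides of (12) in three steps: reveal $(X^{(x,s)},E^z)$, then $X^s$, then the rest. On the left, do this separately for each database. In each step the left side is at least the right side, so the difference in the middle step is at most $l\delta$.

In that step, the conditioning on the right determines $V^{<s}$ by (P3). Session $z$ reads $V^s$, so the right term is at most $\delta$, by (P1) and Lemma 3(3). Hence
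$$\sum_nH(X_n^s\mid X_n^{<s},K_n^{\mathcal T},E_n^z)\le(l+1)\delta.$$
This quantity is invariant, so we may sum over $s$:
$$\Psi(\mathcal T)\le\sum_nH(E_n^z)+(l^2-1)\delta\le3+\delta\le4.$$

Finally, under concatenation of intervals, $\Phi$ is superadditive and $\Psi$ is subadditive. An interval of length at least $k$ splits into at most $2|\mathcal T|/k$ intervals of length at most $k$. This gives (11). ∎

### C. Dependence on the Session Length

Use the $k$-cyclic pattern, with $\mathcal T=(m,m+k]$ and $Z=(\kappa,V^{\le m})$.

Let $F^t$ be the part of $E^t$ that precedes the first output of session $t\in\mathcal T$. It has length at least $1/B$, since together with $\kappa$ it determines one uniform submodel. No update of that session has been given yet, so $F^t$ is a function of $(\kappa,V^{<t})$. Lemma 3(1) therefore gives $H(F^t\mid\kappa,V^{t-k})\le\delta$, and so $H(F^{\mathcal T}\mid Z)\le k\delta$.

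Put $Z'=(Z,F^{\mathcal T})$. By (5) and (10),
$$H(K^{\mathcal T}\mid Z')\ge k-\Psi(\mathcal T)-k\delta\ge k-4-k\delta.$$
On the other hand, (9), (5) and (10) give
$$\begin{aligned}2H(K^{\mathcal T}\mid Z')&\le\sum_nH(E_n^{\mathcal T}\mid Z')+\sum_nH(X_n^{\mathcal T}\mid X_n^{\le m},E_n^{\mathcal T})\\&\le\Big(2+2\delta-\frac1B\Big)k+(wk-2k+3).\end{aligned}$$
Combining these and using $w\le1+\delta+C_I$, we obtain
$$C_I\ge1+\frac1B-\frac{11}k-5\delta\ge1+\frac1B-\frac{17}k.\tag{13}$$

### D. Dependence on the Storage

We overwrite almost the whole model, access a single batch for a long time, and then read the model back. Privacy forces the databases to treat the repeated writes like all others. We show that, unless $w$ exceeds two, these writes leave no room for the rest of the model.

Put
$$h=m-1,\quad J=\lceil4\alpha\rceil,\quad x=m,\quad y=x+Jh,\quad \epsilon=w-2+2\eta.$$
Then $h\ge k$ and $\Sigma\le\alpha(h+2)$. Also $\epsilon\ge0$, by (5) and (11).

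Divide the $2Jh$ sessions after $x$ into $2J$ blocks of length $h$. Superscripts $[i]$ and $[<i]$ refer to block $i$ and to all times before it.

*Choice of the pattern.* By (6), one of the last $J$ blocks, say $(z,z+h]$, satisfies
$$\sum_{t=z+1}^{z+h}a(0,y,t)\le\Sigma/J.\tag{14}$$
Let $\mathcal T=(y,z]$, which may be empty. Define the invariant quantities
$$\sigma_i=\sum_nI\big(X_n^{\mathcal T};X_n^{[i]}\mid X_n^{[<i]}\big),\qquad\sigma=\sum_{i=1}^J\sigma_i,$$
and choose $i^*\le J$ with $\sigma_{i^*}\le\sigma/J$.

Now fix the following pattern. The first $m$ sessions access every batch once. Block $i^*$ and block $(z,z+h]$ each access batches $1,\dots,h$. All other sessions access batch $0$.

Put $Z=(\kappa,V^{\le x})$ and
$$G_i=I\big(X^{\mathcal T};V^{[i]}\mid\kappa,V^{[<i]}\big),\qquad G=\sum_{i=1}^JG_i=H(X^{\mathcal T}\mid Z)-|\mathcal T|.$$
The transcript $X^{\mathcal T}$ is determined by $\kappa$, the independent values $V^{\mathcal T}$, and the contents after session $y$. Hence $G\le\Sigma$.

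*The block that is read back.* By (7) and (14), the transcript of $(z,z+h]$ has entropy at most $\Sigma/J$ given $(\kappa,X^{\mathcal T},V^{(z,z+h]})$. With these variables, it determines $V^{[i^*]}$. Since $V^{(z,z+h]}$ is independent of $(\kappa,V^{\le z})$, we get $H(V^{[i^*]}\mid\kappa,X^{\mathcal T})\le\Sigma/J$. Therefore
$$G_{i^*}\ge h-\Sigma/J.\tag{15}$$

*The other blocks.* For $i\le J$, (5) and (11) give $H(K^{[i]}\mid\kappa,V^{[<i]})\ge(1-\eta)h$. By (9) and (5),
$$2H\big(K^{[i]}\mid\kappa,V^{[<i]},X^{\mathcal T}\big)\le\sum_nH\big(X_n^{[i]}\mid X_n^{[<i]},X_n^{\mathcal T}\big)\le wh-\sigma_i.$$
By (P1), $G_i\ge I(X^{\mathcal T};K^{[i]}\mid\kappa,V^{[<i]})$. Thus
$$2G_i\ge\sigma_i-\epsilon h.\tag{16}$$

*The interval $\mathcal T$.* By the chain rule, (9), (5) and (11),
$$\begin{aligned}\sigma&=\sum_nH(X_n^{\mathcal T}\mid X_n^{\le x})-\sum_nH(X_n^{\mathcal T}\mid X_n^{\le y})\\&\ge(2-\eta)|\mathcal T|+2H(K^{\mathcal T}\mid Z,E^{\mathcal T})-w|\mathcal T|.\end{aligned}$$
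The sessions in $\mathcal T$ read and write only the values $V^{\mathcal T}$ and one earlier value of batch $0$. Lemma 3(1) gives $H(E^{\mathcal T}\mid Z)\le(1+\delta)|\mathcal T|+1$, and so
$$G\le H(K^{\mathcal T}\mid Z,E^{\mathcal T})+\delta|\mathcal T|+1.$$
Since $2\delta\le\eta$ and $|\mathcal T|\le(J-1)h$, we conclude that
$$\sigma\ge2G-2-\epsilon(J-1)h.\tag{17}$$

*Conclusion.* Adding twice (15) to the inequalities (16) for $i\ne i^*$ gives
$$2G\ge2h-\frac{2\Sigma}J+\Big(1-\frac1J\Big)\sigma-\epsilon(J-1)h.$$
Substituting (17), and then using $G\le\Sigma\le\alpha(h+2)$ and $J\ge4\alpha$,
$$\epsilon(J-1)h\ge h-1-\frac{\Sigma+G}J\ge\frac h2-2.$$
Since $J-1<4\alpha$, $\alpha\ge1$ and $h\ge k$, it follows that $\epsilon\ge\frac1{8\alpha}-\frac1{2k}$. Finally,
$$C_I\ge w-1-\delta=1+\epsilon-2\eta-\delta\ge1+\frac1{8\alpha}-\frac{17}k.$$
Together with (13), this proves Theorem 3. ∎

## VI. A Specific Example

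We first follow two exchanges in a stripe where both groups hold sharings of $(Y_1,Y_2)$.

To write $Y_3$ and read $Y_2$, the user has the front group transfer $D_3=Y_3+r_1Y_1+r_2Y_2$. The back group receives $\mathbf u=(-r_1,1-r_2)$ and returns $Y_3+Y_2$. It now holds $(Y_1,Y_2,D_3)$.

To write $Y_4$ and read $Y_3$, the transfer is $D_4=Y_4+r_1'Y_1+r_2'Y_2+r_3'Y_3$. The back group receives
$$u_3=1-r_3',\qquad u_1=-r_1'-u_3r_1,\qquad u_2=-r_2'-u_3r_2,$$
and returns $Y_4+Y_3$. The value $Y_3$ has been read privately, although no transfer was spent only on replicating it.

Now take $N=100$, $\mu=0.2$, $M=8000$ and $B=8$, with $L$ large enough that the control messages are negligible. Then $g=10$ and $\beta=1/4$, and (1) gives
$$C_R\approx1.11,\qquad C_W\approx1.14,\qquad C_I\approx1.39.$$
The users pay about $2.25$, and the total traffic is about $3.64$. With the same storage, the scheme of [1] costs $400/94\approx4.26$, all of it paid by the users. By Theorem 2, every scheme without cooperation costs at least $3.99$ for these $M$ and $B$, whatever the number of databases and their storage.
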